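# Tilting inequalities into facets of the set covering polytope: randomized and parallel oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tilting turns a valid inequality that cuts off a point into a facet that cuts off the same point, by repeatedly calling a linear optimization oracle. We determine, up to polylogarithmic factors, the worst-case cost of this task for set covering polytopes in dimension $n$ that are accessible only through the oracle. Every algorithm, even a randomized one, needs $\Omega(n^2/\log^9 n)$ calls. With polynomially many calls per round, it needs $\Omega(n/\log^7 n)$ rounds. The latter bound also holds for a single tilt and for 0/1 linear fractional optimization. The hard tilting inputs have exponentially large coefficients and an exponentially small violation. Conversely, for input coefficients of $O(n\log n)$ bits, we give a randomized algorithm that overlaps the successive tilts and uses $O(n^2\log^2 n)$ calls in $O(n\log^3 n)$ rounds. Its computation between calls is not claimed to be polynomial. The lower bounds rest on an encoding of lattice points by random binary vectors, under which every linear objective on the cube acts like a linear objective on the lattice.

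**Keywords:** Set covering, facets, tilting, oracle complexity, fractional programming

## 1 Introduction

A set covering instance consists of a set $\mathcal E$ of $n$ elements and a family $\mathcal S$ of subsets of $\mathcal E$. A cover is a set of elements meeting every member of $\mathcal S$, and the set covering polytope $\mathcal Q$ is the convex hull of the covers. Its facets have been characterized only in special cases, so procedures that compute them are of particular interest.

The general procedure for this purpose is *tilting* (Applegate et al., 2001; Espinoza et al., 2010; Chvátal et al., 2013). A valid inequality is rotated around its face until it meets a new vertex, and a facet is reached after at most $n$ rotations. Lamothe et al. (2023) developed this procedure for set covering and described the available rotations by *tilting vectors*. They also discussed its cost in calls to an oracle that minimizes a linear function over the covers.

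Each rotation is a fractional optimization problem. Newton's method solves such problems with a number of calls polynomial in $n$ (Radzik, 1998), and the accelerated method of Dadush et al. (2023) needs $O(n\log n)$ calls. This gives $O(n^2\log n)$ consecutive calls for one facet. In contrast, sequential lifting (Padberg, 1973) uses one call per coefficient, but it produces only special facets. One would like to know whether a violated facet can always be obtained at about the price of lifting, for instance by choosing the rotations at random.

We are not aware of a published superlinear lower bound for this task. The classical bounds for convex optimization (Nemirovski and Yudin, 1983; Nemirovski, 1994) concern general convex functions, and the recent nearly quadratic bounds of Kerger (2026) and Vempala (2026) concern value and membership oracles. Information is harder to hide in a 0/1 polytope. One call can fix any set of variables or find the cover nearest to a given point. Moreover, each answer has $n$ bits, and $n$ suitable answers determine the facet.

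The contributions of this paper are the following.

- We show that every randomized algorithm needs $\Omega(n^2/\log^9 n)$ calls to pass from a violated valid inequality to a violated facet (Theorem 2). The algorithm need not proceed by rotations.
- We show that $\Omega(n/(\log^6 n\log q))$ rounds are needed when $q\ge n$ calls are allowed per round, even for a single tilt (Theorem 3). The same bound holds for 0/1 linear fractional optimization (Corollary 1). Thus the method of Dadush et al. (2023) is optimal up to a polylogarithmic factor, even among randomized algorithms making polynomially many calls per round.
- We show that all the tilts together take about as many rounds as one tilt does in the worst case. For input coefficients of $O(n\log n)$ bits, a randomized algorithm attains both lower bounds simultaneously, up to polylogarithmic factors (Theorem 4).
- We prove an encoding theorem that transfers oracle lower bounds from lattice points to 0/1 points (Theorem 1).

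All these results count oracle calls only. The hard instances may have exponentially many subsets. Their input inequality has coefficients of $O(n)$ bits and is violated by an exponentially small amount. The algorithm computes short lattice vectors between calls, which we do not know how to do in polynomial time.

Section 2 specifies the model. Section 3 proves the encoding theorem, and Section 4 derives the lower bounds from it. Section 5 presents the algorithm, and Section 6 lists open questions.

## 2 Notations and preliminaries

We identify covers with their incidence vectors and assume that $\mathcal Q$ is full-dimensional. Every nonempty upward-closed subset of $\{0,1\}^n$ is the set of covers of an instance: take for $\mathcal S$ the complements of the non-covers. As in Lamothe et al. (2023), $\gamma(\alpha)$ is the minimum of $\alpha x$ over $\mathcal Q$, and $C^=(\alpha)$ is the set of covers attaining it. A tilting vector is a vector $\beta$ orthogonal to $C^=(\alpha)$. A *single tilt* computes the largest $\epsilon$ for which $(\alpha+\epsilon\beta)x\ge\gamma(\alpha)$ is valid. Logarithms are in base 2.

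**Definition 1.** In the *tilting problem*, one is given $\alpha$, $\gamma(\alpha)$ and a point $x^*$ with $\alpha x^*<\gamma(\alpha)$, and must return a facet of $\mathcal Q$ violated by $x^*$. The instance is accessible only through an oracle which, given a rational vector $w$, returns a cover minimizing $wx$. A *round* is a batch of calls chosen before any of their answers is seen.

For the lower bounds, the oracle returns the lexicographically first minimizer. By perturbing $w$, we may then assume that every query is *generic*, meaning that it takes distinct values on distinct binary vectors. The upper bounds hold for any choice of minimizers.

We will use the following standard fact (see Edmonds et al., 1982).

**Proposition 1.** *For any $\alpha$, including $\alpha=0$, an affine basis of $C^=(\alpha)$ can be found with $2(n+1)$ calls.*

*Proof.* Append a coordinate 1 to every cover. Keep a list of tight covers and a list of vectors orthogonal to all tight covers. Choose $u\ne0$ orthogonal to both lists. Minimize and maximize $ux$ over $C^=(\alpha)$, by adding a large multiple of $\alpha$ to the objective. If one of the two answers has $ux\neq0$, add it to the first list. Otherwise add $u$ to the second. The total rank increases by one each time. □

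It follows that $O(n^2)$ calls always suffice for the tilting problem. Indeed, the length of a tilt is one of at most $2^n$ known ratios, so bisection finds it with $O(n)$ calls.

## 3 Encoding lattice points by binary vectors

Throughout this section, $M$ is a sufficiently large even integer. An integer vector $v$ is *admissible* if $\|v\|_1\le M^4$.

**Theorem 1.** *There exist $n=\Theta(M\log^2M)$, an integer $p\in[M/2,M]$, a surjective affine map $A:\mathbb R^n\to\mathbb R^p$ and, for each admissible $v\in\mathbb Z^p$, a probability distribution $\mu_v$ on $X_v=\{x\in\{0,1\}^n: A(x)=v\}$, with the following properties.*

(i) *$A(\mathbb 1-x)=-A(x)$. Every column of the linear part of $A$ is a positive multiple of a vector in $\{1\}\times[-1,1]^{p-1}$. The entries of $A$ have absolute value $M^{O(1)}$ and a common denominator $2^{O(M)}$.*

(ii) *Every affine function vanishing on $X_0$ has the form $\ell A(x)$ with $\ell\in\mathbb R^p$.*

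(iii) *For every $w\in\mathbb R^n$ there is $\ell\in\mathbb R^p$ such that, for all admissible $u,v$ with $\ell v\le\ell u$ and all real $\theta$,*
$$\mu_u(wx<\theta)\le 50\,\mu_v(wx<\theta)+e^{-\Omega(M/\log^4M)}.$$

The main property is (iii). If $\ell$ prefers $v$ to $u$, then a large sample from $\mu_v$ is likely to beat a much smaller sample from $\mu_u$ under the objective $w$.

The construction first spreads $v$ over $M$ integers by an error-correcting code, and then writes each integer as a random sum of binary numbers.

### 3.1 Spreading a vector over many coordinates

We use the expanders underlying the codes of Sipser and Spielman (1996); see also Richardson and Urbanke (2008, Chapter 8). There is a constant $c_0\in(0,1)$ such that, for every large even $M$, some bipartite multigraph has $M$ left nodes of degree 8, has $M/2$ right nodes of degree 16, and gives every set $I$ of at most $c_0M$ left nodes at least $6|I|$ neighbors.

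At each right node, give eight edges the sign $+1$ and eight the sign $-1$. Let $H$ be the $(M/2)\times M$ matrix whose entry $(j,k)$ is the sum of the signs of the edges between $j$ and $k$. Then $H\mathbb 1=0$.

**Lemma 1.** *If $|I|\le c_0M$, there is an integer matrix $P$ such that, for every $z\in\mathbb R^M$, the vector $z-H^{\mathsf T}Pz$ vanishes on $I$ and $\|Pz\|_1\le M^5\|z\|_1$.*

*Proof.* At least $2\cdot 6|I|-8|I|=4|I|$ right nodes have exactly one edge to $I$. Thus at least half of the members of $I$ are adjacent to such a node. Remove them and repeat. This gives sets $I=I_0\supset I_1\supset\dots$ that become empty after at most $\log M+1$ steps.

For $k\in I_j\setminus I_{j+1}$, some row of $H$ equals $\pm1$ at $k$ and vanishes elsewhere on $I_j$. Subtracting $\pm z_k$ times this row clears coordinate $k$ and changes no other coordinate in $I_j$. Clear the layers in decreasing order of $j$. Each layer multiplies the norm by at most 17. The multipliers used are therefore integer linear functions of $z$, of total absolute value at most $17^{\log M+1}\|z\|_1\le M^5\|z\|_1$. □

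Consider the quotient of $\mathbb R^M$ by the row space of $H$. Let $p\ge M/2$ be its dimension, and let $f_k$ be the class of the unit vector $e_k$. After renumbering, $f_1,\dots,f_p$ is a basis of maximum volume among these classes. Then $f_k=\sum_{j\le p}c_{kj}f_j$ with $|c_{kj}|\le1$. Since $H\mathbb 1=0$, we also have $\sum_jc_{kj}=1$.

Identify the quotient with $\mathbb R^p$ through the basis $f_1,f_2-f_1,\dots,f_p-f_1$. The quotient map $\pi$ then satisfies
$$\pi(e_k)=(1,c_{k2},\dots,c_{kp}).\tag{1}$$
By Cramer's rule, the $c_{kj}$ have a minor of $H$ as common denominator, and this minor is at most $16^{M/2}$ in absolute value. The map $\iota v=v_1e_1+\sum_{j\ge2}v_j(e_j-e_1)$ is an integer right inverse of $\pi$, with $\|\iota v\|_1\le2\|v\|_1$.

### 3.2 Encoding one integer

Let $L=\lceil15\log M\rceil$, $K=100L$ and $b=KL$. A *block* is a binary matrix $\xi=(\xi_{ij})$ with $1\le i\le K$ and $0\le j<L$. Its *value* is the integer
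$$g(\xi)=\sum_{i,j}2^j\left(\xi_{ij}-\tfrac12\right).$$
Let $\bar g\in\mathbb R^b$ be the coefficient vector of $g$, and let $\kappa_y$ be the uniform distribution on the blocks of value $y$. The *residual* of $w\in\mathbb R^b$ is $r(w)=\min_\lambda\|w-\lambda\bar g\|_1$.

**Lemma 2.** *Let $y,y'$ be integers of absolute value at most $M^{12}$. Then $\kappa_y$ is well defined, and the following hold.*

(i) *The probabilities under $\kappa_y$ and $\kappa_{y'}$ of an event depending on at most $K-2$ bits differ by at most $M^{-2}$.*

(ii) *For each $w\in\mathbb R^b$, there are disjoint pairs $\{\xi,\xi'\}$ of blocks of value $y$, with $|w\xi-w\xi'|\ge r(w)/(4b)$, whose union has $\kappa_y$-probability at least $1/125$.*

*Proof.* Let $\xi$ be uniform among all blocks. Up to a constant, $g(\xi)$ is a sum of $K$ independent uniform variables on $\{0,\dots,2^L-1\}$. The probability function of the sum of two such variables is $4^{-L}$-Lipschitz. Hence so is $y\mapsto\Pr(E,\ g=y)$, for any event $E$ that ignores two rows.

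The two halves of the rows contribute independent, identically distributed, symmetric variables to $g$. Each takes at most $K2^L$ values, so Cauchy–Schwarz gives $\Pr(g=0)\ge1/(K2^L)$. By the Lipschitz bound,
$$\Pr(g=y)\ge 1/(2K2^L).\tag{2}$$
The two conditional probabilities in (i) therefore differ by at most $2\cdot2M^{12}4^{-L}\cdot2K2^L\le M^{-2}$.

For (ii), consider the vectors $e_{ij}-e_{i'j}$ with $i\ne i'$, and $e_{1j}+e_{2j}-e_{3,j+1}$. All are orthogonal to $\bar g$. Let $d$ be one that maximizes $\eta=|wd|$. Then $|w_{ij}-w_{1j}|\le\eta$ and $|2w_{1j}-w_{1,j+1}|\le3\eta$. With $\lambda=w_{1,L-1}/2^{L-1}$, downward induction gives $|w_{1j}-\lambda2^j|\le3\eta$. Thus $r(w)\le4b\eta$.

Pair $\xi$ with $\xi+d$ whenever both are binary. By Hoeffding's inequality and (2), with $\kappa_y$-probability at least $1/2$, every column has between $K/4$ and $3K/4$ ones. Given the column sums, the columns are independent and uniformly permuted. A prescribed pattern on at most three bits then has probability at least $1/125$. Counting both members of each pair proves (ii). □

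### 3.3 Comparing the tails

Choose the coordinates of $a\in\mathbb Z^{M/2}$ independently in $[-M^{11},M^{11}]$, with probabilities proportional to $\exp(-|a_j|/M^{10})$. For admissible $v$, put
$$Y=\iota v+H^{\mathsf T}a,$$
so that $\|Y\|_\infty\le M^{12}$. Draw independent blocks $\xi_k\sim\kappa_{Y_k}$. Let $\mu_v$ be the law of $x=(\xi_1,\dots,\xi_M)$, let $n=Mb$, and define
$$A(x)=\pi\big(g(\xi_1),\dots,g(\xi_M)\big).$$
Then $\mu_v$ is supported on $X_v$.

We compare tails through the function $\varphi(z)=1/(1+e^z)$. The next lemma is a step of the replacement method of Lindeberg (1922). It is applied here to distributions that are indistinguishable on few bits, a notion studied by Bogdanov et al. (2016).

**Lemma 3.** *Let $\|w\|_1\le1/2$, $\xi\sim\kappa_y$ and $\xi'\sim\kappa_{y'}$, with $|y|,|y'|\le M^{12}$. For all real $z$,*
$$\mathbb E\varphi(z+w\xi)\le(1+24M^{-2})\,\mathbb E\varphi(z+w\xi').$$

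*Proof.* For complex $|\zeta|\le1$ we have $\operatorname{Re}e^\zeta\ge1/6$, so $|\varphi(z+\zeta)|\le6\varphi(z)$. By Cauchy's estimate, every Taylor coefficient of $\varphi$ at $z$ has absolute value at most $6\varphi(z)$.

The $j$-th moment of $w\xi$ is a combination of probabilities of events on at most $j$ bits, with coefficients of total absolute value at most $2^{-j}$. Hence the $j$-th moments of $w\xi$ and $w\xi'$ differ by at most $2^{-j}M^{-2}$ for $j\le K-2$, and by at most $2^{1-j}$ otherwise. The two expectations thus differ by at most $12M^{-2}\varphi(z)$. Finally, $\varphi(z)\le2\varphi(z+w\xi')$. □

The following local tail bound, in the spirit of Devroye and Lugosi (2008), removes the smoothing.

**Lemma 4.** *Let $\xi_k\sim\kappa_{Y_k}$ be independent, with $\|Y\|_\infty\le M^{12}$, and let $W=\sum_kw_k\xi_k-\theta$. If $r(w_k)\ge1/2$ for at least $\lfloor c_0M\rfloor$ indices, then*
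$$\mathbb E\varphi(W)\le4\Pr(W\le0)+e^{-\Omega(M/b^2)}.$$

*Proof.* Put $\eta=1/(8b)$ and $N=\lfloor c_0M/250\rfloor$. Except with probability $e^{-\Omega(M)}$, at least $N$ of the blocks with $r(w_k)\ge 1/2$ fall in a pair of Lemma 2(ii). Condition on everything except the choice within the first $N$ such pairs. Then $W=W_0+\sum_i\delta_i\varepsilon_i$, where $\delta_i\ge\eta$ and $\varepsilon$ is uniform on $\{0,1\}^N$. Let $F$ be the conditional distribution function of $W$.

If $\varepsilon$ has $s$ ones and gives $W\le z+\eta$, each of its $s$ lower neighbors gives $W\le z$. Each of these neighbors has $N-s+1$ upper neighbors. The ratio $(N-s+1)/s$ is at most $1+\eta/2$ unless $s\le(1/2-\eta/20)N$. The latter event has probability at most $t=e^{-\eta^2N/200}$. Double counting gives
$$F(z+\eta)\le(1+\eta/2)F(z)+t.$$
Iterating, $F(z)\le e^{(z+1)/2}(F(0)+2t/\eta)$ for $z\ge0$. Since $\varphi(z)\le\min(1,e^{-z})$, the conditional expectation of $\varphi(W)$ is at most
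$$\int_0^\infty e^{-z}F(z)\,dz\le4F(0)+8t/\eta.$$
Averaging over the conditioning proves the lemma. □

*Proof of Theorem 1.* Property (i) follows from (1) and the definition of $g$.

For (ii), let $wx-\theta$ vanish on $X_0$, and write $w=(w_1,\dots,w_M)$. The set $X_0$ contains every vector whose block values are all zero. Lemma 2(ii) therefore gives $r(w_k)=0$ for all $k$, so $wx-\theta=\sum_k\lambda_kg(\xi_k)$. The set $X_0$ also contains vectors whose block values form any given row of $H$. Thus $H\lambda=0$, and the function factors through $\pi$.

For (iii), it suffices to treat the events $wx\le\theta$, since $wx$ takes finitely many values. Let $\lambda_k$ attain the residual of $w_k$. Let $I$ index the $\lfloor c_0M\rfloor$ largest residuals, and let $r$ be the smallest of these. With $P$ from Lemma 1, define
$$\ell v=\lambda\,(\iota v-H^{\mathsf T}P\iota v).$$
Suppose that $\ell v\le\ell u$. Put $a^0=P\iota(v-u)$ and $d=\iota(v-u)-H^{\mathsf T}a^0$. Then $d$ vanishes on $I$, $\lambda d\le0$, and $\|a^0\|_1\le M^{10}$.

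**Comparison for fixed block values.** Fix $a$ with $\|a\|_\infty\le M^{11}-M^{10}$, and let $Y=\iota u+H^{\mathsf T}a$. Then $Y+d=\iota v+H^{\mathsf T}(a-a^0)$. We claim that
$$\Pr(wx\le\theta\mid Y)\le16\Pr(wx\le\theta\mid Y+d)+e^{-\Omega(M/b^2)}.\tag{3}$$

The blocks in $I$ have the same law on both sides. A block $k\notin I$ contributes $\lambda_kg(\xi_k)+(w_k-\lambda_k\bar g)\xi_k$ to $wx$, plus a constant. If $r=0$, passing from $Y$ to $Y+d$ only shifts $wx$ by $\lambda d\le0$, and (3) follows.

Otherwise, scale $w$ and $\theta$ so that $r=1/2$. Apply Lemma 3 to the terms $(w_k-\lambda_k\bar g)\xi_k$ for $k\notin I$, one at a time. The total factor is at most 2. Since $\varphi$ is decreasing and $\lambda d\le0$,
$$\Pr(wx\le\theta\mid Y)\le2\,\mathbb E[\varphi(wx-\theta)\mid Y]\le4\,\mathbb E[\varphi(wx-\theta)\mid Y+d].$$
Lemma 4 now gives (3).

**Averaging.** For the vectors $a$ considered above, the probability of $a$ is at most $e$ times that of $a-a^0$. The remaining vectors have total probability $e^{-\Omega(M)}$. Averaging (3) proves (iii), because $16e<50$ and $b=\Theta(\log^2M)$. □

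## 4 Lower bounds for set covering

### 4.1 Instances with a single violated facet

Choose $T=\Theta(M/\log^4M)$ so that the error term in Theorem 1(iii) is at most $4^{-T}$. Put $m=p-1-T=\Theta(M)$. Name the unit vectors of $\mathbb R^p$, in order, $o,y_1,\dots,y_T,z_1,\dots,z_m$. Let $\mathcal B$ consist of the vectors
$$0,\qquad y_T,\qquad\pm\Big(o-\sum_sy_s-\sum_iz_i\Big),\qquad\pm8T^3(y_s-3y_{s+1})\quad(1\le s<T).$$

Draw independent uniform *digits* $\sigma_{is}\in\{0,1\}$ for $i\le m$ and $s\le T$. For $1\le t\le T$, define
$$v_{i,t}=(2T-t)\Big(z_i-\sum_{s\le t}\sigma_{is}y_s\Big),\qquad\text{and let}\quad\rho_i=\sum_{s\le T}\sigma_{is}3^{T-s}.$$
All these vectors are admissible and distinct. Let $Z_{i,t}$ consist of $2^{T-t}$ independent samples from $\mu_{v_{i,t}}$. We call the pair $(\sigma_{it},Z_{i,t})$ *level $t$ of chain $i$*. Put
$$Z_0=\bigcup_{v\in\mathcal B}X_v,\qquad Z=Z_0\cup\bigcup_{i,t}Z_{i,t}.$$
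The covers of our instance are the binary vectors that dominate a member of $Z$.

Hiding successive levels behind each other is the usual scheme for lower bounds on adaptivity (Nemirovski, 1994). Random coefficients combined with a geometric sequence were used for another purpose by Rothvoss and Sanità (2017).

**Proposition 2.** *The resulting polytope $\mathcal Q$ is full-dimensional. There are $\alpha\ge0$ with integer entries of $O(n)$ bits and $x^*\in[0,1]^n$ such that $\alpha x^*<\gamma(\alpha)$, and $\alpha$, $\gamma(\alpha)$, $x^*$ do not depend on the random choices. Exactly one facet of $\mathcal Q$ is violated by $x^*$, and it determines all the digits.*

*Proof.* The set $X_0$ is closed under complementation, so its barycenter is $x^\circ=\frac12\mathbb 1$. A valid inequality tight at $x^\circ$ is tight on $X_0$. By Theorem 1(ii), it reads $\ell A(x)\ge0$. The vector $\ell$ must be nonnegative on $\mathcal B$ and on every $v_{i,t}$. This means that, for some $\eta\ge0$,
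$$\ell y_s=3^{T-s}\eta,\qquad\ell z_i\ge\rho_i\eta,\qquad\ell o=\sum_s\ell y_s+\sum_i\ell z_i.\tag{4}$$
Conversely, if (4) holds, then $\ell A(x)$ has nonnegative coefficients by Theorem 1(i). It is nonnegative on $Z$, and hence on all covers.

The cone (4) is an orthant in the coordinates $\eta$ and $\ell z_i-\rho_i\eta$. It contains no line, so $\mathcal Q$ is full-dimensional. Its $m+1$ extreme rays are the facets through $x^\circ$. Exactly one has $\eta>0$, and on this ray $\ell z_i=\rho_i\eta$ for all $i$.

Fix $x^1\in X_{y_T}$ and put $x^*=x^\circ-\varepsilon(x^1-x^\circ)$, with $\varepsilon=1/(n\cdot n!)$. Every facet can be written with integer coefficients of absolute value at most $n!$. If it misses $x^\circ$, its slack there is at least $1/2$, so $x^*$ satisfies it. For the other facets, $\ell A(x^*)=-\varepsilon\eta$. Thus only the facet with $\eta>0$ is violated.

Finally, define $\alpha x\ge\gamma(\alpha)$ by taking $\eta=1$ and $\ell z_i=3^T$ in (4), and clearing denominators. □

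To obtain an arbitrary large dimension $n$, take $M$ as large as possible and add elements that belong to no subset. Then
$$M=\Theta(n/\log^2n),\qquad T=\Theta(n/\log^6n).$$
We call this the *hard distribution*.

A generic query $w$ is answered by minimizing the positive part of $w$ over $Z$, and then adding every element of negative weight. We may therefore assume that the algorithm makes generic queries to an oracle minimizing over $Z$.

### 4.2 One call reveals few levels

We first consider a linear objective on $\mathbb R^p$. The decreasing multipliers $2T-t$ ensure that it can prefer a deep level only if it has nearly guessed the preceding digits.

**Lemma 5.** *Fix $\ell\in\mathbb R^p$, a chain $i$, integers $0\le t<s<t'\le T$, and the first $t$ digits of the chain. At most $3T$ strings $(\sigma_{i,t+1},\dots,\sigma_{is})$ have a continuation for which*
$$\ell v_{i,t'}<\ell v\quad\text{for all }v\in\mathcal B\cup\{v_{i,s}\}.\tag{5}$$

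*Proof.* Write $\ell_j=\ell y_j$ and $\omega=\max_j|\ell_j-3\ell_{j+1}|$. Suppose that (5) holds, and put
$$a=\ell z_i-\sum_{j\le s}\sigma_{ij}\ell_j,\qquad f=\sum_{s<j\le t'}\sigma_{ij}\ell_j.$$
Then $\ell v_{i,s}=(2T-s)a$ and $\ell v_{i,t'}=(2T-t')(a-f)$. Comparison with $\mathcal B$ gives $f-a>4T^2\omega$. Comparison with $v_{i,s}$ gives $(t'-s)(f-a)<(2T-s)f$. Hence
$$0\le4T^2\omega<f-a<2Tf.\tag{6}$$
In particular, $f>0$ and $T\omega<f/2$.

For $j>s$, induction gives $\ell_j\le3^{s-j}\ell_s+\omega/2$. Therefore $f\le\max(\ell_s,0)/2+f/4$. It follows that $\ell_s\ge f>\omega$, and (6) yields $-2T\ell_s<a<\ell_s$.

Downward induction gives $\ell_j\ge3\ell_{j+1}-\omega\ge2\ell_{j+1}$ for $j<s$. Distinct strings thus give values of $a$ at distance at least $\ell_s$ from each other. At most $2T+1$ such values lie in the above interval. □

Theorem 1 transfers this statement to the cube.

**Lemma 6.** *Fix a generic $w$, a chain $i$ and integers $0\le t<t+j\le T$. Condition on the other chains and on the first $t$ levels of chain $i$. The probability that the minimizer of $w$ over $Z_0\cup Z_{i,t+1}\cup\dots\cup Z_{i,t+j}$ belongs to $Z_{i,t+j}$ is at most $M2^{-j/2}$.*

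*Proof.* The case $j=1$ is trivial. Otherwise let $s=t+\lfloor j/2\rfloor$ and $t'=t+j$, and take $\ell$ from Theorem 1(iii). By Lemma 5, event (5) has probability at most $3T2^{-\lfloor j/2\rfloor}$.

Fix digits for which (5) fails, so that $\ell v\le\ell v_{i,t'}$ for some $v\in\mathcal B\cup\{v_{i,s}\}$. Let $\theta$ be the minimum of $w$ over $Z_0\cup Z_{i,s}$. If $v\in\mathcal B$, then $\mu_v(wx<\theta)=0$. If $v=v_{i,s}$, this quantity has expectation at most $2^{s-T}$, by symmetry between a fresh sample and the $2^{T-s}$ samples in $Z_{i,s}$.

By Theorem 1(iii), the expected number of samples in $Z_{i,t'}$ with $wx<\theta$ is at most
$$2^{T-t'}\big(50\cdot2^{s-T}+4^{-T}\big)\le51\cdot2^{-j/2}.$$
The total probability is at most $(6T+51)2^{-j/2}\le M2^{-j/2}$. □

### 4.3 Number of calls

**Theorem 2.** *There is a constant $c>0$ such that, for all large $n$, a randomized algorithm making at most $cn^2/\log^9n$ calls solves the tilting problem on the hard distribution with probability at most $2^{-n}$.*

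*Proof.* Fix the random bits of the algorithm, and assume that it makes exactly $q$ calls. Label each answer by $0$ or $(i,t)$, according to the set $Z_0$ or $Z_{i,t}$ that contains it. There are at most $M^{2q}$ label sequences. Fix one of them.

Let $t_i(k)$ be the deepest level of chain $i$ among the first $k$ labels, or zero if there is none. Let $\mathcal F_k$ be the information in the first $t_i(k)$ levels of every chain $i$. Simulate the algorithm by answering call $k$ with the best point in the set bearing the $k$-th label. In this simulation, query $k$ is determined by $\mathcal F_{k-1}$, and the output is determined by $\mathcal F_q$. If the true run has the fixed label sequence, it agrees with the simulation.

Put $j_k=\sum_i(t_i(k)-t_i(k-1))$. If $j_k>0$, agreement at call $k$ requires the event of Lemma 6 with $j=j_k$. This event is determined by $\mathcal F_k$, and it has probability at most $M2^{-j_k/2}$ given $\mathcal F_{k-1}$.

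Let $J=\sum_kj_k\le mT$. Given $\mathcal F_q$, the other $mT-J$ digits are uniform. By Proposition 2, the simulated output is correct with conditional probability at most $2^{J-mT}$. The probability of success with this label sequence is therefore at most
$$M^q\,2^{-J/2}\,2^{J-mT}\le M^q2^{-mT/2}.$$
Summing over the sequences gives $M^{3q}2^{-mT/2}$. This is at most $2^{-mT/4}$ when $q\le mT/(12\log M)$. The theorem follows from $mT=\Theta(n^2/\log^8n)$. □

### 4.4 Number of rounds

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $q\ge n$. A randomized algorithm using at most $cn/(\log^6n\log q)$ rounds of $q$ calls solves the tilting problem on the hard distribution with probability at most $1/3$. The same holds for a single tilt along a suitable fixed tilting vector.*

*Proof.* We show that such an algorithm cannot determine $\rho_1$. Fix its random bits, put $J=\lceil12\log q\rceil$, and suppose that it uses at most $T/(2J)$ rounds.

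Simulate it by answering round $k$ from $Z_0$ and the first $kJ$ levels of all chains. The queries of round $k$ then depend only on the first $(k-1)J$ levels. By Lemma 6, the true answer to one of these queries lies beyond level $kJ$ with probability at most $mTM2^{-J/2}$. Thus the two runs differ with probability at most $qM^42^{-J/2}\le1/q$.

The simulated output is independent of at least $T/2$ digits of chain 1. It therefore gives $\rho_1$ with probability at most $2^{-T/2}$. This proves the first assertion.

For the second, take the extreme ray of (4) with $\eta=0$ and $\ell z_1>0$. Its inequality has nonnegative coefficients and is tight at $x^\circ$, so it can be scaled to $\alpha'x\ge\gamma(\alpha)$. Since $\alpha$ comes from the relative interior of the cone (4), every cover tight for $\alpha$ is tight for $\alpha'$. Hence $\beta=\alpha-\alpha'$ is a tilting vector.

Along $\alpha+\epsilon\beta$, the only constraint of (4) that can fail is $\ell z_1\ge\rho_1\eta$. It does fail for large $\epsilon$, since otherwise $\beta\ge0$, contradicting $\beta\ne0$ and $\beta x^\circ=0$. The largest valid $\epsilon$ thus determines $\rho_1$. □

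**Corollary 1.** *Consider minimizing a ratio of two given linear functions over an unknown set $D\subseteq\{0,1\}^n$ on which the denominator is positive, using a linear optimization oracle for $D$. A randomized algorithm that succeeds with probability $2/3$ on every instance, with $q\ge n$ calls per round, needs $\Omega(n/(\log^6n\log q))$ rounds. In particular, it needs $\Omega(n/\log^7n)$ calls.*

*Proof.* Let $f(x)=\ell A(x)$, where $\eta=1$ and $\ell z_i=3^T$ in (4). Let $h(x)$ be the $z_1$-coordinate of $A(x)$. Minimize
$$\frac{f(x)+1}{h(x)+3^{-T}/2}$$
over $Z$. An additional coordinate fixed to 1 makes both functions linear.

Outside chain 1, the ratio is at least $2\cdot3^T$. On $Z_{1,t}$, it is within $1/T$ of $3^T-\sum_{s\le t}\sigma_{1s}3^{T-s}$. The optimum therefore determines $\rho_1$, and the proof of Theorem 3 applies. □

## 5 Tilting in a nearly linear number of rounds

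By Theorem 3, one exact tilt may take nearly $n$ rounds. We now show that the next tilt can start long before the current one is finished.

**Theorem 4.** *Let $\mathcal Q\subset\mathbb R^n$ be a full-dimensional 0/1 polytope, and let $\alpha$ have integer entries of at most $\Lambda\le n^{O(1)}$ bits. With probability $1-O(n^{-4})$, a randomized algorithm solves the tilting problem using*
$$O\big((\Lambda+n\log^2n)\log n\big)\text{ rounds}\quad\text{and}\quad O\big(n(\Lambda+n\log^2n)\big)\text{ calls}.$$
*The facet returned contains the face of the initial inequality. No bound is claimed on the computation between calls.*

In this section we append a coordinate 1 to every point, put $N=n+1$, and write inequalities as $wx\ge0$. Let $X$ be the vertex set of $\mathcal Q$.

### 5.1 A random tilt meets a single direction

The following lemma plays the role of the isolation lemma of Mulmuley et al. (1987). Many vertices may be almost tight after a random tilt. However, they all impose the same equation on the space from which the direction was drawn.

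**Lemma 7.** *Let $wx\ge0$ be valid, and let $V$ be a subspace with an integer basis $b_1,\dots,b_p$ satisfying $\|b_j\|_1\le R$. Choose $c$ uniformly in $\{-B,\dots,B\}^p$ and put $\beta=\sum_jc_jb_j$. Let $\tau$ be the largest number for which $w+\tau\beta$ is valid. Suppose that $2^{-U}\le\tau\le2^U$ whenever $c\ne0$, where $U\ge1$.*

*Except with probability $O(N^3R^5U/B)$, we have $c\neq0$, and the vertices $x$ with $(w+\tau\beta)x\le\tau$, viewed as linear forms on $V$, span a space of dimension one.*

*Proof.* The case $c=0$ has probability at most $1/B$. Otherwise the span is nonzero, since the vertex that stops the tilt has $\beta x<0$.

Put $G=NBR$, so that $|\beta x|\le G$ on $X$. The grid $2^{-U}(1+1/G)^i$ has $O(GU)$ points in $[2^{-U},2^U]$. Let $\rho$ be the largest grid point not exceeding $\tau$. The numbers
$$s_x=wx/\rho+\sum_jc_j(b_jx)$$
are nonnegative for all $x\in X$. Moreover, $(w+\tau\beta)x\le\tau$ implies $s_x\le3$.

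If the conclusion fails, there are thus indices $j,j'$ and two vertices with $s_x\le3$ whose vectors $\nu_x=(b_jx,b_{j'}x)$ are linearly independent. We bound the probability of this event for a fixed grid point $\rho$ and fixed $j,j'$.

Condition on the coordinates of $c$ other than $c_j,c_{j'}$. Among vertices with the same $\nu_x$, one minimizes $s_x$ for all values of $c_j,c_{j'}$, and it suffices to consider that one. This leaves at most $(2R+1)^4$ pairs of vertices. For each pair with independent vectors $\nu_x$, the two conditions $0\le s_x\le3$ allow at most 16 integer points $(c_j,c_{j'})$.

A union bound gives $O(GU\cdot N^2R^4/B^2)=O(N^3R^5U/B)$. □

### 5.2 Overlapping the tilts

*Proof of Theorem 4.* The algorithm works in phases, each of which at least halves the number of remaining degrees of freedom. We first define the exact tilts of one phase, and then explain how to compute them concurrently.

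By Proposition 1, find $N$ linearly independent vertices, and let $\bar x$ be their sum. Every nonzero $\beta$ with $\beta\bar x=0$ is negative on some vertex.

A phase starts with a valid integer inequality $w_0$ that has a tight vertex and satisfies $w_0x^*<0$. Compute the span $F$ of its tight vertices by Proposition 1. Let $V$ be the orthogonal complement of $F+\mathbb R\bar x$. It has dimension $d=N-1-\dim F$. If $d=0$, return $w_0$. Otherwise put
$$h=\lceil d/2\rceil,\qquad \Lambda_0=\lceil\log(2\|w_0\|_1)\rceil,\qquad R=N^{1+\lceil4N/d\rceil},$$
$$B=(NR\Lambda_0)^{10},\qquad G=NBR,\qquad U=\Lambda_0+h\lceil\log(2G)\rceil.$$
We will see that $\Lambda_0$ remains polynomial in $n$. Consequently,
$$h\log G=O(n\log n).\tag{7}$$

**The exact tilts.** For $k=1,\dots,h$, define $V_{k-1}$ as the span of the integer vectors of $\ell_1$-norm at most $R$ that belong to $V$ and are orthogonal to $x_1,\dots,x_{k-1}$. Choose a basis of such vectors by a fixed rule. Draw $\beta_k$ as in Lemma 7, and change its sign if necessary so that $\beta_kx^*\le0$. Let $\tau_k$ be the largest number for which
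$$w_k=w_{k-1}+\tau_k\beta_k$$
is valid. Let $x_k$ be a vertex with $w_kx_k=0$ and $\beta_kx_k<0$.

The space $V_{k-1}$ is nonzero by the pigeonhole argument of Siegel's lemma. There are at most $N-d/2$ defining equations, with integer entries between 0 and $N$. Put $H_0=R/N$. On $\{0,\dots,H_0\}^N$, their left-hand sides take at most
$$\big(N^2(H_0+1)\big)^{N-d/2}<(H_0+1)^N$$
joint values. The difference of two vectors with equal values is a solution of norm at most $R$.

Put $\tau_0=1$. Call step $k$ *good* if the conclusion of Lemma 7 holds for it. If the preceding steps are good, every vertex that is nonzero as a form on $V_{k-1}$ satisfies $w_{k-1}x\ge\tau_{k-1}$. For $k=1$, this follows from the integrality of $w_0$. Hence
$$\tau_k\ge\tau_{k-1}/G.\tag{8}$$
Also, $\tau_k\le\|w_{k-1}\|_1\le(2G)^{k-1}\|w_0\|_1$. Both bounds hold for every nonzero draw, so Lemma 7 applies with the above $U$. The sign change at most doubles the failure probability. Each step thus fails with probability $O(N^{-5})$, and we assume from now on that all steps are good.

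The inequality $w_h$ is valid and violated by $x^*$. It is tight on $F$ and on $x_1,\dots,x_h$, which are independent modulo $F$. Each step multiplies the common denominator by at most $|\beta_kx_k|\le G$. Hence $w_h$ has a common denominator at most $G^h$, and so does each $\tau_k$.

**Concurrent computation.** Put $\Gamma=80G^2$ and divide time into epochs. Process $k$ starts in epoch $2k$ and maintains an interval $[a_k,u_k]$ containing $\tau_k$. At the end of each epoch $t\ge2k$, it ensures that
$$u_k\le(1+\varepsilon_{k,t})a_k,\qquad\text{where }\varepsilon_{k,t}=\Gamma^{2k-1-t}.\tag{9}$$
It starts with $a_k=a_{k-1}/G$ and $u_k=2^{U+2}$, where $a_0=1$. This is justified by (8). Since $a_k$ never decreases, (8) and (9) give $\tau_j\le2G^{k-j}a_k$ for all $j<k$.

In epoch $t$, process $k$ uses the approximation
$$\tilde w=w_0+\sum_{j<k}a_j\beta_j,$$
with the values $a_j$ from the end of epoch $t-1$. Write $\varepsilon=\varepsilon_{k,t}$, and let $\zeta$ be the value of $a_k\varepsilon/20$ at the start of the epoch. For every vertex $x$,
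$$|(\tilde w-w_{k-1})x|\le\sum_{j<k}G\tau_j\Gamma^{2j-t}\le2Ga_k\varepsilon\Gamma\sum_{i\ge1}(G/\Gamma^2)^i\le\zeta.\tag{10}$$

The process repeatedly queries $\tilde w+\tau\beta_k$, where $\tau$ is a close rational approximation of $\sqrt{a_ku_k}$.

- If the minimum is less than $-\zeta$, then by (10) the returned vertex violates $w_{k-1}+\tau\beta_k$. Set $u_k=\tau$.
- Otherwise, $(w_{k-1}+\tau\beta_k)x_k\ge-2\zeta$. Since $\beta_kx_k\le-1$, this gives $\tau_k\ge\tau-2\zeta$. Replace $a_k$ by $\max(a_k,\tau-2\zeta)$.

Each call halves $\ln(u_k/a_k)$, up to an additive error of at most $\varepsilon/6$. At the start of an epoch, this logarithm is $O(U)$ if $t=2k$, and at most $\Gamma\varepsilon$ otherwise. Thus (9) is reached after $O(\log G)$ calls. The active processes run in parallel, so one epoch takes $O(\log G)$ rounds.

**Starting the next process.** We must check that $V_k$ is known after epoch $2k$, although $x_k$ may not be. During this epoch $u_k$ has decreased. Let $x$ be the vertex that caused the last decrease. Then $\beta_kx<0$, and
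$$w_kx<(u_k-\tau_k)G\le\tau_kG/\Gamma\le\tau_k.$$
Since step $k$ is good, $x$ and $x_k$ are nonzero proportional forms on $V_{k-1}$. Therefore $V_k$ is spanned by the integer vectors of norm at most $R$ in $V_{k-1}\cap x^\perp$. The algorithm can compute this space and draw $\beta_{k+1}$.

**Ending the phase.** After $O(h+U/\log G)$ epochs, all $h$ intervals have length less than $G^{-2h}$. Each then contains only one rational of denominator at most $G^h$, namely $\tau_k$. This gives $w_h$ exactly. Clear its denominators and start the next phase.

By (7), a phase takes $O(\Lambda_0+n\log n)$ rounds of at most $h$ calls each, including the computation of $F$. It increases $\Lambda_0$ by $O(n\log n)$. There are $O(\log n)$ phases, so $\Lambda_0=O(\Lambda+n\log^2n)$ throughout. The values of $h$ sum to at most $n$. The bounds on rounds, calls and failure probability follow. □

## 6 Concluding remarks

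For input coefficients of $O(n\log n)$ bits, Theorems 2–4 show that the randomized complexity of tilting is $n^2$ calls and, with polynomially many calls per round, $n$ rounds, both up to polylogarithmic factors. In the oracle model, no choice of tilting vectors makes the general procedure as cheap as sequential lifting. The successive tilts can nevertheless be carried out almost entirely at the same time.

Two questions remain. First, our hard inequalities have large coefficients and a very small violation. We do not know whether nearly linearly many calls suffice when the coefficients are polynomially bounded and the violation is at least inverse polynomial. Second, the algorithm of Section 5 relies on short integer tilting vectors. It would be useful to obtain the same number of rounds with polynomial computation between calls.

## References

D. Applegate, R. Bixby, V. Chvátal, and W. Cook. TSP cuts which do not conform to the template paradigm. In *Computational Combinatorial Optimization*, LNCS 2241. Springer, 2001.

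A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Advances in Cryptology – CRYPTO*, 2016.

V. Chvátal, W. Cook, and D. Espinoza. Local cuts for mixed-integer programming. *Mathematical Programming Computation*, 5(2):171–200, 2013.

D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Mathematics of Operations Research*, 2023. arXiv:2004.08634.

L. Devroye and G. Lugosi. Local tail bounds for functions of independent random variables. *Annals of Probability*, 36(1):143–159, 2008.

J. Edmonds, L. Lovász, and W. R. Pulleyblank. Brick decompositions and the matching rank of graphs. *Combinatorica*, 2(3):247–274, 1982.

D. Espinoza, R. Fukasawa, and M. Goycoolea. Lifting, tilting and fractional programming revisited. *Operations Research Letters*, 38(6):559–563, 2010.

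P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

F. Lamothe, C. Contardo, and M. Gruson. Tilted inequalities and facets of the set covering polytope: a theoretical analysis. Les Cahiers du GERAD G–2023–10, 2023.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. W. Padberg. On the facial structure of set packing polyhedra. *Mathematical Programming*, 5(1):199–215, 1973.

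T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, volume 1. Kluwer, 1998.

T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

T. Rothvoss and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65(1):212–220, 2017.

M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6):1710–1722, 1996.

S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
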